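# Identifying the Confusion Matrix of a Markov Decision Process: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the confusion matrix of a noisily observed Markov Decision Process (MDP) is determined by pairs of consecutive observations under repeated actions. The main uniqueness theorem of Afsharrad and Lall answers this question with a condition on subsets of states. We show that their theorem is false for every number of states $n\ge3$, so it has no proof as stated. We then give a short proof of a corrected theorem: all confusion matrices are determined if and only if the stationary distributions of the actions span $\mathbb R^n$. This contains their two-state criterion and has an exact counterpart for symmetric matrices. Finally, we prove that their original conclusion holds for almost all transition matrices when the confusion matrix is invertible.

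## 1 Introduction

An agent that sees its state through an unreliable sensor has to calibrate that sensor without access to the true states. Pairs of consecutive observations are a natural statistic for this purpose. When the hidden dynamics are unknown, pairs do not in general determine the model [2, 3], and one uses longer windows [4, 5, 6] or structural assumptions [7]. Afsharrad and Lall [1] consider known dynamics and repeat each action until the state is stationary. They treat two states by intersecting conics [1, Theorem 2]. Their main uniqueness result [1, Theorem 3] passes to $n$ states by merging states into two groups.

In this work, we first give a counterexample to that result and locate the faulty step. We then prove the exact replacement, for all $n$ at once and without conics or merged states. Uniqueness follows from summing the columns of the quadratic equations, and non-uniqueness from a change of sign. Last, we recover the original statement for generic dynamics. We know of no earlier correction or alternative proof.

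The ingredients have precedents. Recovering components from mixtures with known proportions of full rank is the basic step in learning from label proportions [8]. Our change of sign extends the second two-state solution found in [1]. The generic result uses the quotient of two moment matrices, as spectral methods do [2, 4, 6], together with Kalman's controllability rank condition. Checking genericity at a Vandermonde point is also a standard device, used for example in [5].

## 2 Problem Formulation

There are $n\ge2$ states and a non-empty set $A_0$ of actions. As in [1], each action $a$ has a known irreducible transition matrix $P(a)$, whose stationary distribution $\pi^a$ is therefore unique and positive. State $i$ is reported as $j$ with probability $C_{ij}$, independently at each time given the states. The *confusion matrix* $C$ is row-stochastic. We take it to have no zero column, so that conditioning on any observation is defined. This is automatic if $C$ is symmetric or invertible.

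Let $\mathbf 1$ be the all-ones vector, and put $J=\mathbf 1\mathbf 1^\top$ and $M_a=\operatorname{diag}(\pi^a)P(a)$. Then

$$M_a\mathbf 1=M_a^\top\mathbf 1=\pi^a. \tag{1}$$

In the stationary regime of action $a$, two consecutive states have joint law $M_a$, so two consecutive observations have joint law $C^\top M_aC$. The observed transition matrix is thus

$$Q^a=\operatorname{diag}(C^\top\pi^a)^{-1}\,C^\top M_aC .$$

The method of [1] recovers $C$ by solving

$$X^\top M_aX=\operatorname{diag}(X^\top\pi^a)\,Q^a,\qquad a\in A_0. \tag{2}$$

A *solution* is a row-stochastic $n\times n$ matrix $X$ satisfying (2). The true matrix $C$ is always a solution, and the question is whether there is another.

## 3 Main Results

### 3.1 The Subset Condition

The assertion of [1, Theorem 3] is that (2) has a unique solution whenever $C$ is symmetric and the following condition holds.

> **(S)** For each non-empty proper subset $B$ of the states, $\sum_{i\in B}\pi^a_i$ is not the same for all $a\in A_0$.

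This fails even if only symmetric solutions are allowed.

**Theorem 1.** *For every $n\ge3$, there are two actions with positive transition matrices satisfying (S), and a symmetric invertible confusion matrix $C$, for which (2) has a second symmetric solution.*

The proof is in Section 4.1. For $n=3$, every row of $P(1)$ is $(\frac13,\frac13,\frac13)$, every row of $P(2)$ is $(\frac12,\frac14,\frac14)$, and the two solutions are

$$C=\begin{bmatrix}0.8&0.1&0.1\\0.1&0.8&0.1\\0.1&0.1&0.8\end{bmatrix},\qquad C'=\begin{bmatrix}0.8&0.1&0.1\\0.1&0.7&0.2\\0.1&0.2&0.7\end{bmatrix}.$$

With either sensor, every row of $Q^1$ is $(\frac13,\frac13,\frac13)$ and every row of $Q^2$ is $(0.45,0.275,0.275)$. These rows also give the law of the next observation conditional on the whole past. From a uniform initial state, therefore, no algorithm based on actions and observations can distinguish $C$ from $C'$.

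The argument in [1] merges $B$ and its complement into two states and applies the two-state theorem. That theorem needs one confusion matrix shared by both actions. The merged matrix, however, has the entry

$$\frac{\sum_{i,j\in B}\pi^a_iC_{ij}}{\sum_{i\in B}\pi^a_i},$$

which can depend on $a$. For the sensor $C'$ and $B=\{1,2\}$, it equals $17/20$ under the first action and $13/15$ under the second.

### 3.2 The Spanning Condition

Let $V=\operatorname{span}\{\pi^a:a\in A_0\}$. The corrected theorem covers both meanings of uniqueness: among all solutions, and among symmetric ones.

**Theorem 2.** *Fix any irreducible transition matrices $P(a)$, $a\in A_0$.*

*(a) If $V=\mathbb R^n$, then every confusion matrix $C$ is the only solution of its system (2). Otherwise, some symmetric $C$ admits a second solution.*

*(b) If $V+\mathbb R\mathbf 1=\mathbb R^n$, then every symmetric confusion matrix $C$ is the only symmetric solution of its system (2). Otherwise, some symmetric $C$ admits a second symmetric solution.*

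The proof is in Section 4.2. To compare this with (S), note that $B$ has mass $c$ under every $\pi^a$ exactly when $\mathbf 1_B-c\mathbf 1\in V^\perp$, where $\mathbf 1_B$ is the indicator vector of $B$. So (S) excludes from $V^\perp$ only the vectors with exactly two distinct entries, whereas part (a) requires excluding all non-zero vectors.

For $n=2$ these requirements coincide, and both say that two of the stationary distributions differ. Theorem 2 therefore proves [1, Theorem 3] for $n=2$, the only case in which it is true. It also proves both directions of [1, Theorem 2], read as a criterion for uniqueness for every $C$. The remark in Section 4.2 treats an individual $C$.

### 3.3 Generic Dynamics

By Theorem 2, identifying every confusion matrix through (2) takes at least $n$ actions. For invertible confusion matrices, two actions almost always suffice.

**Theorem 3.** *Let $a,b\in A_0$ be distinct. Suppose that $P(a)$ is invertible and that $T=M_a^{-1}M_b$ satisfies*

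$$\Delta:=\det\begin{bmatrix}\mathbf 1&T\mathbf 1&\cdots&T^{n-1}\mathbf 1\end{bmatrix}\ne0 .$$

*Then every invertible confusion matrix $C$ is the only solution of its system (2). These hypotheses hold for Lebesgue-almost every pair of stochastic matrices $(P(a),P(b))$.*

The proof is in Section 4.3. Condition (S) forces $|A_0|\ge2$. Hence, outside one null set of transition matrices, the conclusion of [1, Theorem 3] holds for all invertible $C$, symmetric or not.

## 4 Proofs

### 4.1 Proof of Theorem 1

Let $e_1,\dots,e_n$ be the standard basis, and put

$$\pi^1=\frac{\mathbf 1}{n},\qquad \pi^2=\frac{\mathbf 1+e_1}{n+1},\qquad P(a)=\mathbf 1(\pi^a)^\top .$$

A set of $k$ states has mass $k/n$ under $\pi^1$, and mass $k/(n+1)$ or $(k+1)/(n+1)$ under $\pi^2$. For $0<k<n$, the first number lies strictly between the other two, so (S) holds.

Let $v=e_2-e_3$, which is orthogonal to $\mathbf 1$, $\pi^1$ and $\pi^2$, and set

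$$C=0.7\,I+0.3\,J/n,\qquad C'=C-0.1\,vv^\top .$$

These are distinct symmetric stochastic matrices with positive entries, and $C$ is positive definite. Since $M_a=\pi^a(\pi^a)^\top$, both sides of (2) depend on $X$ only through $X^\top\pi^a$. As $C'^\top\pi^a=C^\top\pi^a$, the matrix $C'$ is a second solution. ∎

### 4.2 Proof of Theorem 2

**Uniqueness.** Each $Q^a$ is irreducible. Indeed, given observations $i$ and $j$, take a path of positive length for $P(a)$ from a state that can be reported as $i$ to a state that can be reported as $j$. Choosing a possible report at each intermediate state gives a path for $Q^a$ from $i$ to $j$. Hence $Q^a$ has exactly one stationary distribution.

Let $X$ be a solution. Multiply (2) on the left by $\mathbf 1^\top$. By $X\mathbf 1=\mathbf 1$ and (1),

$$(\pi^a)^\top X=(\pi^a)^\top X\,Q^a .$$

So the probability vector $X^\top\pi^a$ is the stationary distribution of $Q^a$. The same holds for the solution $C$, whence

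$$(X-C)^\top\pi^a=0,\qquad a\in A_0. \tag{3}$$

If $V=\mathbb R^n$, this gives $X=C$. If $X$ and $C$ are symmetric, then also $(X-C)^\top\mathbf 1=0$, so $V+\mathbb R\mathbf 1=\mathbb R^n$ suffices.

**Non-uniqueness.** Let $q$ be a vector and $E$ a matrix with $E^\top\pi^a=0$ for all $a\in A_0$. The matrices $X_\pm=\mathbf 1q^\top\pm E$ satisfy

$$X_\pm^\top\pi^a=q,\qquad X_\pm^\top M_aX_\pm=qq^\top+E^\top M_aE, \tag{4}$$

because the cross terms vanish by (1). Neither expression depends on the sign. So if $C=X_+$, then $X_-$ also satisfies (2).

Suppose the spanning condition fails. Choose a non-zero $v\in V^\perp$, with $v\perp\mathbf 1$ as well in case (b). Let $\bar v$ be the mean of its entries, and put $w=v-\bar v\mathbf 1$. Then $w\perp\mathbf 1$, and $w\ne0$ because no non-zero constant vector is orthogonal to $\pi^a$. Taking $E=\varepsilon vw^\top$ and $q=\mathbf 1/n-\varepsilon\bar vw$ gives

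$$X_+=J/n+\varepsilon ww^\top,\qquad X_-=X_+-2\varepsilon vw^\top .$$

For small $\varepsilon>0$, these are distinct stochastic matrices with positive entries, and $C=X_+$ is symmetric. In case (b) we have $w=v$, so $X_-$ is symmetric too. ∎

**Remark.** Suppose all actions share one stationary distribution $\pi$. For any $C$, identity (4) with $q=C^\top\pi$ and $E=C-\mathbf 1q^\top$ shows that $2\,\mathbf 1\pi^\top C-C$ satisfies (2). For $n=2$, this is the second root computed in [1]. It may have negative entries, and it equals $C$ exactly when all rows of $C$ agree.

The "only if" part of [1, Theorem 2] can indeed fail for an individual $C$. Take $n=2$, $C=J/2$, and $P(a)=I/2+J/4$ for both actions. By (3), any solution has the form $J/2+t\,uu^\top$ with $u=(1,-1)^\top$. By (4), equation (2) then reduces to $t^2\,u^\top M_au=t^2/2=0$, so the solution is unique.

### 4.3 Proof of Theorem 3

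Let $X$ be a solution. By (2) and (3), we have $X^\top M_cX=C^\top M_cC$ for $c\in\{a,b\}$. So $G=XC^{-1}$ satisfies $G^\top M_cG=M_c$ and $G\mathbf 1=\mathbf 1$. Since $M_a$ is invertible, so is $G$, and

$$T=(G^\top M_aG)^{-1}(G^\top M_bG)=G^{-1}TG .$$

Thus $GT^k\mathbf 1=T^kG\mathbf 1=T^k\mathbf 1$ for all $k\ge0$. These vectors span $\mathbb R^n$, so $G=I$ and $X=C$.

For the last assertion, we may restrict to matrices with positive entries and $\det P(a)\ne0$, which discards a null set. By Cramer's rule, $\pi^c$ is a rational function of $P(c)$. Hence $\Delta$ is a rational function of the free entries of the pair. The zero set of a non-zero polynomial is null, so it suffices to find one pair with $\Delta\ne0$.

Let $\pi^a$ be uniform, let $\pi^b$ be a probability vector with distinct positive entries, and put

$$P(c)=(1-\delta)I+\delta\,\mathbf 1(\pi^c)^\top,\qquad 0<\delta<1 .$$

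Each $P(c)$ is positive and invertible, with stationary distribution $\pi^c$. As $\delta\to0$, we have $T\to n\operatorname{diag}(\pi^b)$. So $\Delta$ tends to the Vandermonde determinant of the distinct numbers $n\pi^b_i$, and is non-zero for small $\delta$. ∎

## 5 Conclusion and Future Work

The subset condition of [1] guarantees uniqueness for two states and for no larger number. The exact condition for identifying every confusion matrix from (2) is that the stationary distributions span $\mathbb R^n$. If the sensor is known to be symmetric, the vector $\mathbf 1$ may be added to the spanning set. In both cases the stationary frequencies of single observations already determine $C$. Pairs become useful when there are fewer actions, as Theorem 3 shows.

Two questions are left untreated here: describing all solutions for a given singular $C$ when the spanning condition fails, and finding the sample size needed to recover $C$ in the setting of Theorem 3.
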